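# Look-ahead security against k generator outages: lower bounds for exact formulations and an approximation scheme for zonal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Look-ahead security-constrained optimal power flow (LASCOPF) under the $N-k$ criterion requires a dispatch of $n$ generators to survive up to $k$ outages that occur at unknown times during $T$ intervals. Existing reduced formulations keep one dispatch trajectory for each combination of outages. We examine whether this dependence on $k$ can be removed for generator outages under DC power flow. For exact formulations it cannot, even on a single bus with a horizon polynomial in $n$. Every exact linear formulation has worst-case size $n^{\Omega(k)}$ when $k$ is at most a small power of $n$, feasibility is coNP-hard, and under the Strong Exponential Time Hypothesis no algorithm reduces the exponent $k$ by a constant factor. In contrast, allow a relative margin $\varepsilon$ on the operating limits, and suppose that line limits are relaxed after an outage, as in the existing model. For $k\le n/2$, we then give security constraints of size linear in $n$ and $T$ and independent of $k$. They accept only secure dispatches, and they accept every dispatch that is secure with the margin. Their size contains a large constant, which is quasi-polynomial in the spread of the generator ratings and exponential in a power of $1/\varepsilon$. The construction extends to a fixed number of zones whose interface limits scale with the system.

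**Keywords:** OR in energy; Optimal power flow; Look-ahead; $N-k$ contingency criterion; Extended formulations

## 1. Introduction

When a generator fails, the remaining generators must replace its output and then continue to follow demand within their ramping limits. If further failures are possible, each re-dispatch must be chosen without knowing which generator will fail next, or when. LASCOPF under the $N-k$ contingency criterion expresses this requirement by assigning a dispatch to every history of at most $k$ outages. For fixed $k$, there are of the order of $n^kT^{k+1}$ histories.

Varawala, Hesamzadeh, Dán, & Baldick (2022) and Varawala, Dán, Hesamzadeh, & Baldick (2023) reduced this number in two steps. They first discarded the times of the outages and then their order, and the latter article gives monotonicity conditions for the equivalence of the resulting formulations. What remains is one trajectory for every *set* of at most $k$ outages. This still excludes events such as severe cold spells, in which many generators fail within hours.

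There is reason to hope for a further reduction. For simultaneous outages on a single bus, Street, Oliveira, & Arroyo (2011) obtained an exact reserve model whose size does not depend on $k$. That model does not follow the system through the intervals after an outage. Richer models have been solved by decomposition, for simultaneous outages by Chen, Fan, Pinar, & Watson (2014) and for two successive outages by Guo, Chen, Fan, & Watson (2016). Lorca, Sun, Litvinov, & Zheng (2016) handle multistage demand uncertainty by restricting the re-dispatch to affine policies. To our knowledge, no earlier work gives either a lower bound in $k$ for single-bus look-ahead security, or a formulation of size independent of $k$ that approximates it to arbitrary accuracy. We give both.

In Section 2, we state the comprehensive formulation LASCOPF$_k$. All our results concern this formulation, and none assumes that the times or the order of outages can be ignored.

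In Section 3, we propose the aggregated formulation LASCOPF-a$_k$, which is accurate up to a margin $\varepsilon$ on the operating limits. Consider the DC model of Varawala et al. (2023), with $k\le n/2$, fixed $\varepsilon$ and a bounded ratio between the largest and smallest generator ratings. Then the security constraints have size $O(nT)$, whatever the value of $k$ (Theorem 1). If the ratio is polynomial in $n$, the size is quasi-polynomial in $n$ and linear in $T$ for every $k<n$. The theorem also allows post-contingency limits between zones.

In Section 4, we show that the margin cannot be dispensed with. On a single bus, with $T$ and the ratio of ratings polynomial in $n$, every exact linear formulation can need $n^{\Omega(k)}$ inequalities, for $k$ up to a small power of $n$ (Theorem 2). This bound is unconditional and allows arbitrary auxiliary variables. Theorem 3 gives conditional bounds for arbitrary algorithms. Section 5 concludes.

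## 2. LASCOPF under the $N-k$ contingency criterion

### 2.1. Comprehensive formulation: LASCOPF$_k$

Let $\mathcal G$ be a set of $n$ generators, let $\mathcal C\subseteq\mathcal G$ contain those that may fail, and let $1\le k<n$. Generator $g$ has output limits $0\le\underline P_g\le\overline P_g$, with $\overline P_g>0$, and a ramping limit $R_g>0$. The total demand in interval $t$ is $D_t$. We write $x(S)=\sum_{g\in S}x_g$ and $z^+=\max\{z,0\}$.

A *history from interval $u$* is a chain $\emptyset=S_u\subseteq S_{u+1}\subseteq\dots\subseteq S_t\subseteq\mathcal C$ with $t\le T$ and $|S_t|\le k$. Here $S_t$ is the set of generators that are unavailable in interval $t$. A *policy from $x$* assigns to each history a dispatch $y_t$ of the generators outside $S_t$, and assigns $y_u=x$ to the trivial history. For $t>u$ it must satisfy

$$\sum_{g\notin S_t}y_{g,t}=D_t,\tag{1a}$$

$$\underline P_g\le y_{g,t}\le\overline P_g\qquad(g\notin S_t),\tag{1b}$$

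$$|y_{g,t}-y_{g,t-1}|\le R_g\qquad(g\notin S_t),\tag{1c}$$

$$\Big|\sum_{g\notin S_t}H_{lg}\,y_{g,t}-F_{l,t}\Big|\le K_l\qquad(l\in\mathcal L).\tag{1d}$$

In (1c), $y_{t-1}$ belongs to the history with its last set removed. Decisions therefore do not anticipate future outages.

In (1d), $\mathcal L$ is the set of lines monitored after an outage, $K_l>0$ are their limits, $H_{lg}\in[-1,1]$ are distribution factors and $F_{l,t}$ accounts for demand. Generators with the same column of $H$ form a *zone*, and $Z$ is the number of zones. The DC model of Varawala et al. (2023, Section 4) is the case $\mathcal L=\emptyset$, $Z=1$.

Given the present dispatch $p_0$, LASCOPF$_k$ chooses a base-case $p_1,\dots,p_T$ and a policy from $p_1$ that follows the base-case until the first outage. The objective depends only on the base-case. The base-case constraints consist of (1) without outages and any further restrictions, such as the limits of all lines.

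Let $\mathcal V_u$ be the set of vectors $x$ within the output limits from which a policy exists in interval $u$.

**Observation 1.** A base-case that satisfies its own constraints extends to a feasible solution of LASCOPF$_k$ if and only if $p_u\in\mathcal V_u$ for all $1\le u<T$.

Indeed, a feasible solution restricts to a policy from each $p_u$. Conversely, follow the base-case up to the last interval $u$ with $S_u=\emptyset$, and then use the policy from $p_u$.

### 2.2. Security with a margin

Let $\mathcal V_u^\varepsilon$ be defined like $\mathcal V_u$, with the limits replaced by

$$\underline P_g+\varepsilon\overline P_g,\qquad(1-\varepsilon)\overline P_g,\qquad(1-\varepsilon)R_g,\qquad(1-\varepsilon)K_l.$$

A positive $\varepsilon$ tightens the limits and a negative one relaxes them. Power balance and the number of outages are unchanged.

Let $M_-$ and $M_+$ be the smallest and largest of the $2n$ *ratings* $\overline P_g,R_g$. We define the *spread* of the system as

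$$U=\max\Big\{2,\ \frac{n}{n-k}\cdot\frac{M_+}{M_-},\ \max_{l\in\mathcal L}\frac{nM_+}{K_l}\Big\},$$

where the last term is omitted if $\mathcal L=\emptyset$. In particular, if $\mathcal L=\emptyset$ and $k\le n/2$, then $U\le2M_+/M_-$.

## 3. Aggregated formulation: LASCOPF-a$_k$

We first round the generators to a small number of types. We then show that, up to the margin, security depends only on a few sums of the largest outputs within each type. Finally, we compute the admissible values of these sums by a backward recursion whose size does not involve $n$ or $k$.

Several tools are borrowed. Rounding and grouping are classical (Fernandez de la Vega & Lueker, 1981), as is backward recursion on sets of safe states (Bertsekas & Rhodes, 1971). Controlling a vector through the sums of its largest entries at geometrically spaced ranks is used for symmetric norms by Chakrabarty & Swamy (2019).

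### 3.1. Rounded system

Fix $0<\varepsilon\le1/2$ and put $\delta=\varepsilon/30$. We start from the tightened limits to obtain an inner approximation, and from the original limits to obtain an outer one. If a tightened output range is empty, then so is $\mathcal V_u^\varepsilon$, and the empty set serves as the inner approximation.

Let $s_g$ and $s_g'$ be the largest powers of two not exceeding the original $\overline P_g$ and $R_g$. Round the output limits outwards to multiples of $\delta s_g$, and round the ramping limit up to a multiple of $\delta s'_g$. Two generators have the same *type* if they agree in their rounded limits, their zone and their membership of $\mathcal C$. The number of types is

$$\tau=O(Z\delta^{-3}\log^2U).$$

Until Theorem 1, all limits and $M_\pm$ refer to the rounded system. No rating or line limit has changed by more than a factor of two. Hence, after replacing $U$ by $4U$, the quantity $\Lambda=nM_+/U$ satisfies

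$$\Lambda\le(n-k)M_-,\qquad\Lambda\le K_l\quad(l\in\mathcal L).\tag{2}$$

For $\eta,\xi\ge0$, let $V_u(\eta,\xi)$ be the analogue of $\mathcal V_u$ for the rounded system with the following relaxations:

- output limits $\underline P_g-\eta\overline P_g$ and $(1+\eta)\overline P_g$, and ramping limits $(1+\eta)R_g$;
- line limits $(1+\eta)K_l+\xi$, and an error of at most $\xi$ in (1a).

**Lemma 1.** *Let $0\le\eta\le1$.*

1. *$V_u(\eta,\xi)$ is convex and invariant under permutations within types.*
2. *If $x,x'\in V_u(\eta,\xi)$, then $(1+\delta)x-\delta x'\in V_u(\eta+4\delta,2\xi)$.*
3. *If $x$ is within the output limits and differs in at most $j$ coordinates from a point of $V_u(\eta,\xi)$, then $x\in V_u(\eta,\xi+3jM_+)$.*
4. *$V_u(\eta,\xi)\subseteq V_u(\eta+2\xi/\Lambda,0)$.*

**Proof.** For part 1, policies can be averaged history by history, and generators of one type can be relabelled.

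For part 2, combine the two policies as $y+\delta(y-y')$. The relaxed output range of $g$ has length at most $3\overline P_g$, so the new output leaves it by at most $3\delta\overline P_g$. The bounds on ramps, flows and imbalance are multiplied by $1+2\delta$. Moreover, $(1+2\delta)(1+\eta)\le1+\eta+4\delta$ and $1+2\delta\le2$.

For part 3, hold each of the $j$ generators at $x_g$ for as long as it survives, and keep the policy of all others. The imbalance and each flow change by at most $3jM_+$.

For part 4, share the imbalance at each non-trivial history equally among the surviving generators. By (2), each output changes by at most $\xi/(n-k)\le(\xi/\Lambda)M_-$, and each ramp by at most twice this amount. Each flow changes by at most $\xi$, so it exceeds $(1+\eta)K_l$ by at most $2\xi\le2(\xi/\Lambda)K_l$. □

### 3.2. Blocks of ranked outputs

Put $q=\lfloor\delta n/(U\tau)\rfloor$, and define $j_0=q$ and $j_{s+1}=j_s+\max\{1,\lfloor\delta j_s\rfloor\}$. Consider a type with $\nu$ members, and number them $1,\dots,\nu$. Its *breakpoints* are

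$$0,\quad\lfloor\nu/2\rfloor,\quad\lceil\nu/2\rceil,\quad\nu,\quad\text{and}\quad j_s,\ \nu-j_s\ \text{ for all }j_s\le\nu/2.$$

Consecutive breakpoints $r<r'$ delimit a *block* $\{r+1,\dots,r'\}$. We call it an *end block* if it lies within the first $q$ or the last $q$ positions. Every other block is a singleton or satisfies

$$r'-r\le\delta\min\{r,\nu-r'\}.\tag{3}$$

We have $j_{s+1}+1\ge(1+\delta/3)(j_s+1)$ and $q+1>\delta n/(U\tau)$. Each type therefore has $O(\varepsilon^{-1}\log(ZU/\varepsilon))$ blocks, and the total number of blocks is

$$J=O\big(Z\varepsilon^{-4}\log^3(ZU/\varepsilon)\big).$$

Let $w\in\mathbb R^{\mathcal G}$ be constant on each block. We write $x\preceq w$ if, for each type and each of its breakpoints $r$,

$$\text{sum of the }r\text{ largest entries of }x\ \le\ \text{sum of the first }r\text{ entries of }w,\tag{4}$$

with equality for $r=\nu$. Both sums are taken within the type.

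**Lemma 2.** *Let $x$ be within the output limits, and let $x\preceq w$ for a block-constant $w\in V_u(\eta,\xi)$, where $\eta+4\delta\le1$. Then $x\in V_u(\eta+4\delta,\,2\xi+6\delta\Lambda)$.*

**Proof.** By Lemma 1(1), we may assume that $x$ is sorted in decreasing order within each type. Obtain $x'$ by averaging $x$ over each end block. Then $x'$ is sorted and has the same partial sums as $x$ at the breakpoints. It differs from $x$ in at most $2q\tau\le2\delta n/U$ coordinates.

Fix a type, let $\mu$ be the common mean of $x'$ and $w$ on it, and put

$$\psi(s)=\sum_{i\le s}(x_i'-\mu),\qquad\chi(s)=\sum_{i\le s}(w_i-\mu).$$

The function $\psi$ is concave and vanishes at $0$ and $\nu$, so it is non-negative. The function $\chi$ is linear between consecutive breakpoints, and $\chi\ge\psi$ at the breakpoints. On end blocks and singletons $\psi$ is also linear, so $\psi\le\chi$ there. On any other block, concavity and (3) give, for $r\le s\le r'$,

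$$\psi(s)\le\min\Big\{\frac sr\,\psi(r),\ \frac{\nu-s}{\nu-r'}\,\psi(r')\Big\}\le(1+\delta)\min\{\chi(r),\chi(r')\}\le(1+\delta)\chi(s).$$

Thus $\psi\le(1+\delta)\chi$ everywhere.

Let $\bar w$ be obtained by averaging $w$ over each type, and put $v=(1+\delta)w-\delta\bar w$. We have shown that $x'$ is majorised by $v$ within each type. By Rado's theorem (see Marshall, Olkin, & Arnold, 2011), $x'$ is a convex combination of vectors obtained by permuting $v$ within types.

Lemma 1(1) gives $\bar w\in V_u(\eta,\xi)$. By Lemma 1(2), $v$ lies in $V_u(\eta+4\delta,2\xi)$, and hence so does $x'$. Lemma 1(3) completes the proof. □

### 3.3. Recursion on aggregated states

Let $n_j$ be the size of block $j$. Put

$$h=\delta M_+/U,\qquad q'=\lfloor\delta n/(UJ)\rfloor+1.$$

Then $nh=\delta\Lambda$, and $h\le\delta M_-$ by (2). A *state* $(\kappa,X)$ has one pair of entries for each block:

- The outage count $\kappa_j$ is a multiple of $q'$ in $[0,n_j]$. It is zero for blocks outside $\mathcal C$, and $\sum_j\kappa_j\le k$.
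- The output $X_j$ is a non-negative multiple of $h$ in $[\underline P_j-h,\overline P_j]$.

Every state is *safe* in interval $T$. A state $(\kappa,X)$ is safe in interval $t<T$ if, for every count vector $\kappa'\ge\kappa$, there is a state $(\kappa',X')$ that is safe in interval $t+1$ and satisfies

$$|X_j'-X_j|\le R_j+h\quad\text{for all }j,\tag{5a}$$

$$\Big|\sum_j(n_j-\kappa_j')X_j'-D_{t+1}\Big|\le\delta\Lambda,\tag{5b}$$

$$\Big|\sum_jH_{lj}(n_j-\kappa_j')X_j'-F_{l,t+1}\Big|\le K_l+\delta\Lambda\quad(l\in\mathcal L).\tag{5c}$$

There are at most $(UJ/\delta+1)^J(U/\delta+1)^J$ states. We identify vectors in $\mathbb R^J$ with block-constant vectors in $\mathbb R^{\mathcal G}$, and define

$$\mathcal W_u=\operatorname{conv}\{X:(0,X)\text{ is safe in interval }u\}+[0,h]^J.$$

**Lemma 3.** *The set $\mathcal W_u$ contains every block-constant point of $V_u(0,0)$, and $\mathcal W_u\subseteq V_u(2\delta,2\delta\Lambda)$.*

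**Proof.** Let $w\in V_u(0,0)$ be block-constant. Average a policy from $w$ over all permutations that preserve each block. The result is a policy from $w$ that is invariant under these permutations. Exchanging two surviving members of a block leaves the history unchanged, so all survivors of a block have the same output.

Given a non-decreasing sequence of count vectors, let the first $\kappa_j$ members of block $j$ be unavailable. Let $X_j$ be the common output of the survivors, rounded down to a multiple of $h$. If none survives, keep the previous $X_j$. Rounding changes each ramp by at most $h$, and the imbalance and flows by at most $nh=\delta\Lambda$. Hence (5) holds. These choices depend only on the counts seen so far, so backward induction shows that all states reached are safe. In particular, $w\in\mathcal W_u$.

Conversely, let $(0,X)$ be safe in interval $u$. Along any history, round the number of outages in each block down to a multiple of $q'$. This gives a non-decreasing sequence of count vectors. Respond to it with safe states, and give each survivor of block $j$ the output $X_j$ of the current state.

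The rounded counts omit at most $J(q'-1)\le\delta n/U$ outages, each with an output of at most $M_+$. The imbalance and flows therefore differ from those in (5) by at most $\delta\Lambda$. Changing the initial vector by an element of $[0,h]^J$ adds at most $h$ to the first ramp. Since $h\le\delta M_-$, we obtain $X+[0,h]^J\subseteq V_u(2\delta,2\delta\Lambda)$. The claim follows by convexity. □

### 3.4. The formulation

Define

$$\mathcal Q_u=\{x:\ x\text{ is within the rounded output limits and }x\preceq w\text{ for some }w\in\mathcal W_u\}.$$

LASCOPF-a$_k$ minimises the base-case objective subject to the base-case constraints and $p_u\in\mathcal Q_u$ for $1\le u<T$. It contains no contingency scenario dispatches.

**Theorem 1.** *Consider a system with $Z$ zones and spread $U$, and let $0<\varepsilon\le1/2$. The inner and outer constructions satisfy, respectively,*

$$\mathcal V_u^{\varepsilon}\subseteq\mathcal Q_u\subseteq\mathcal V_u\qquad\text{and}\qquad\mathcal V_u\subseteq\mathcal Q_u\subseteq\mathcal V_u^{-\varepsilon}.$$

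*Each $\mathcal Q_u$ has a linear formulation with*

$$O\big(n\,\varepsilon^{-1}\log(ZU/\varepsilon)\big)+\Gamma,\qquad\Gamma=\exp\!\big(O(Z\varepsilon^{-4}\log^4(ZU/\varepsilon))\big),$$

*variables and constraints. All these formulations can be constructed in $O\big(T(n\varepsilon^{-1}\log(ZU/\varepsilon)+(|\mathcal L|+1)\Gamma)\big)$ arithmetic and rounding operations.*

**Proof.** Let $x\in V_u(0,0)$. Sort it in decreasing order within types, and average the result over each block. By Lemma 1(1), the resulting vector $w$ lies in $V_u(0,0)$, so $w\in\mathcal W_u$ by Lemma 3. Moreover, (4) holds with equality. Hence $x\in\mathcal Q_u$.

In the other direction, Lemmas 3 and 2 give $\mathcal Q_u\subseteq V_u(6\delta,10\delta\Lambda)$. With Lemma 1(4), we obtain

$$V_u(0,0)\subseteq\mathcal Q_u\subseteq V_u(26\delta,0).$$

Rounding only relaxed the starting limits. Rounding followed by the relaxation $26\delta$ moves each limit by at most $\delta+26\delta(1+\delta)\le\varepsilon$ times the corresponding original $\overline P_g$, $R_g$ or $K_l$. This proves both chains of inclusions.

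The sum of the $r$ largest entries of $x$ equals $\min_\theta\{r\theta+\sum_i(x_i-\theta)^+\}$ (Ogryczak & Tamir, 2003). Each constraint (4) therefore needs $O(\nu)$ variables and inequalities. Summing over breakpoints and types gives the first term of the size. The set $\mathcal W_u$ needs one weight for each safe vector and $O(J)$ further variables and constraints.

The number of states is $\exp(O(J\log(UJ/\delta)))$. One step of the recursion takes time polynomial in this number and linear in $|\mathcal L|+1$, and a single backward pass yields all the sets $\mathcal W_u$. Substituting the bound on $J$ completes the proof. □

By Observation 1, every solution of the inner LASCOPF-a$_k$ is secure against all sequences of at most $k$ outages, with exact power balance and the original limits. Its optimal cost is no greater than that of any base-case that is secure with margin $\varepsilon$. With DC base-case constraints and convex piecewise linear costs, it is a linear program.

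## 4. Exact formulations

We now set the margin to zero and use a single bus. The notation of Section 3 is no longer needed. On a single bus without shunt admittance or reactive demand, the AC and DC models admit the same active power dispatches. The lower bounds therefore apply to both.

### 4.1. A single-bus system that tests sets of outages

Let $\mathcal C=\{2,\dots,N\}$, $\nu=N-1$ and $1\le k\le\nu$. Take sets $E_1,\dots,E_m\subseteq\mathcal C$, integers $0\le\tau_e\le k$ and an integer $c\ge0$, and put

$$\Phi(S)=\sum_{e=1}^m\big(|S\cap E_e|-\tau_e\big)^+.$$

We construct a system in which the outage of $S$ forces one generator to fall behind its schedule by an amount that records $\Phi(S)$. Each term of $\Phi$ is evaluated during a separate part of the horizon.

*Generators that may fail.* All lower output limits in this section are zero. Put

$$\varphi(g)=g(2N+1-g),\qquad R_g=\frac1{\varphi(g)},\qquad\overline P_g=gR_g,\qquad\beta=\frac1{N(N+1)}.$$

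Then $\beta\le R_g\le\overline P_g/2$ and $\sum_{g\in\mathcal C}\overline P_g<1$. In $a$ steps, the survivors of an outage set $S$ can raise their total output by at most

$$\rho_S(a)=\sum_{g\in\mathcal C\setminus S}R_g\min\{a,g\}.$$

They attain this value if they start from zero. Their total capacity is $\rho_S(N)$.

Let $K=N(N+1)+1$ and $E_0=\emptyset$. For $0\le e\le m$, put $\varphi_e(g)=(K+\mathbf 1_{g\in E_e})\varphi(g)$ for $0\le g\le N$, and $\varphi_e(N+1)=\varphi_e(N)$. Define the integers

$$\mu_{e,a}=2\varphi_e(a)-\varphi_e(a-1)-\varphi_e(a+1)\qquad(1\le a\le N).$$

The second differences of $\varphi$ equal $-2$, and $0\le\varphi\le K-1$ on this range, with $\varphi(N+1)=\varphi(N)$. Hence $2\le\mu_{e,a}\le4K$. Telescoping twice gives $\varphi_e(g)=\sum_a\mu_{e,a}\min\{a,g\}$, so

$$\sum_{a=1}^N\mu_{e,a}\,\rho_S(a)=K(\nu-|S|)+|E_e\setminus S|.\tag{6}$$

*Demand.* Put $Q=5K^2$ and write $D_t=d_t+t-1$. A step from $t$ to $t+1$ is a *hold*, a *drop* or a *rise* if $d$ changes by $0$, $-3$ or $+1$, respectively. A *probe of length $a$* consists of $a$ consecutive holds.

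The horizon contains *episodes* $e=0,\dots,m$, in this order. Episode $e$ has $\mu_{e,a}$ probes of each length $a<N$, and $\mu_{e,N}-1$ probes of length $N$. Episode 0 begins in interval 1 with one of its probes of length one. Every other probe is preceded, within its episode, by $N+1$ drops. Each episode ends with a run of drops, whose length is chosen so that the episode has $\omega_e$ more drops than holds, where

$$\omega_0=Q-1+K\nu,\qquad\omega_e=Q+K(\nu-k)+|E_e|-\tau_e\quad(e\ge1).$$

Fewer than $4K^2$ drops of an episode precede its closing run. That run therefore has length at least $Q-k-4K^2\ge N$.

Consecutive episodes are separated by $Q$ holds. Let $T_0$ be the number of steps up to the end of episode $m$. The horizon ends with a further $3T_0+2Q+1$ rises. We set $d_1=3T_0+Q+1$, so that $d_t\ge Q+1$ for all $t$. Note that $T=O((m+1)N^4)$.

*Generators that do not fail.* Put $c'=Kk+c+\beta$, and add three generators outside $\mathcal C$.

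| Generator | Ramping limit | Capacity | Output in interval 0 |
|---|---|---|---|
| $\mathsf A$ | $1$ | $Q$ | $Q-1$ |
| $\mathsf B$ | $2$ | $d_T-Q+c'$ | $d_1-Q+1$ |
| $\mathsf L$ | $1$ | $T$ | $0$ |

The generators in $\mathcal C$ start from zero. For $x\in[0,\beta]^{\mathcal C}$, let $\iota(x)$ be the dispatch obtained from $p_0$ by raising $\mathcal C$ to $x$ and lowering $\mathsf A$ by $x(\mathcal C)$. It satisfies the base-case constraints of interval 1.

**Lemma 4.**

1. *For $x\in[0,\beta]^{\mathcal C}$, LASCOPF$_k$ has a feasible solution with $p_1=\iota(x)$ if and only if*
$$x(S)+\Phi(S)\le c+\beta\quad\text{for all }S\subseteq\mathcal C\text{ with }|S|=k.\tag{7}$$
2. *If LASCOPF$_k$ has any feasible solution, then $\Phi(S)<c+4$ for all such $S$.*

**Proof.** Along a history, let $f_t$ be the total output of $\mathcal C$, and put $Y_t=f_t+y_{\mathsf A,t}$. Define the *lag* of $\mathsf L$ as $\lambda_t=t-1-y_{\mathsf L,t}$. By the ramping limit of $\mathsf L$, the lag never decreases. Power balance reads

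$$Y_t+y_{\mathsf B,t}=d_t+\lambda_t.\tag{8}$$

By (6), the sum of $\rho_S(a)$ over the probes of episode $e$ is

$$G_e(S)=K(\nu-|S|)+|E_e\setminus S|-\rho_S(N).$$

Define

$$\sigma_0(S)=\omega_0-(Q-1)-G_0(S)+x(S)=K|S|+x(S)+\rho_S(N)$$

and, for $e\ge1$,

$$\sigma_e(S)=\big(\omega_e-Q-\rho_S(N)-G_e(S)\big)^+=\big(|S\cap E_e|-\tau_e-K(k-|S|)\big)^+.$$

The function $\sum_e\sigma_e(S)-\rho_S(N)$ is non-decreasing in $S$, and equals $Kk+x(S)+\Phi(S)$ when $|S|=k$. Thus (7) is equivalent to

$$\sum_{e=0}^m\sigma_e(S)\le c'+\rho_S(N)\quad\text{for all }|S|\le k.\tag{9}$$

*Necessity.* Let the generators of $S$ be unavailable from interval 2 onwards, and write $\Delta$ for an increment. In a drop, (8) and the ramping limit of $\mathsf B$ give $\Delta Y\le-1+\Delta\lambda$. Over a probe of length $a$, the limits of $\mathsf A$ and $\mathcal C$ give $\Delta Y\le a+\rho_S(a)$. For the first probe of episode 0, this bound is lower by $x(S)$.

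Episode 0 starts with $Y=Q-1$, every later episode starts with $Y\le Q+\rho_S(N)$, and each ends with $Y\ge0$. Summing the bounds, and recalling that the lag never decreases, shows that it grows by at least $\sigma_e(S)$ during episode $e$. We have $\lambda_1=0$, while (8) and the capacities give $\lambda_T\le c'+\rho_S(N)$. This proves (9).

For an arbitrary $p_1$, let $x\ge0$ be its restriction to $\mathcal C$. We still have $\lambda_1\ge-1$ and $Y_1\le Q+1$. The same argument then gives $\Phi(S)\le c+\beta+3$ for $|S|=k$, which proves part 2.

*Sufficiency.* Assume (9). Starting from $\iota(x)$, use the following rule, both in the base-case and after outages.

- In a hold or a rise, raise $\mathsf A$ and the survivors of $\mathcal C$ as far as their limits allow. Keep the lag constant, and let $\mathsf B$ restore (8).
- In a drop, lower the survivors of $\mathcal C$ as far as their limits allow, and lower $\mathsf B$ by 2. Put $s=1+\Delta f$. Lower $\mathsf A$ by the smaller of $s$ and its current output, and add the rest of $s$ to the lag.

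The increment $\Delta f$ includes any output lost through outages. The rule uses no future information and maintains (8). We have $|\Delta f|<1$ in every step, and $\Delta f\le0$ in a drop. Hence all ramping limits hold, and the output of $\mathsf L$ stays in $[0,T]$. Only the output limits of $\mathsf B$ remain to be checked.

Fix a history up to interval $T$, and let $S=S_T$. Generator $\mathsf A$ starts each episode with an output of at least $Q-2$, so it cannot reach zero before the closing run. The $N+1$ drops before a probe bring $\mathcal C$ to zero and lower $\mathsf A$ by at least $N$. Consequently, during a probe of length $a$, the output of $\mathsf A$ grows by exactly $a$, and $f$ grows by at least $\rho_S(a)$. In the first probe of episode 0, $\mathsf A$ gains 1 and $f$ gains at least $\rho_S(1)-x(S)$, because $x_g+R_g\le\overline P_g$. In each drop, $\Delta Y=-1+\Delta\lambda$.

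The $Q$ holds between episodes ensure that $Y\ge Q+\rho_S(N)$ at the start of each episode $e\ge1$. If the lag grows during an episode, then $\mathsf A$ reaches zero in the closing run, and the episode ends with $Y=0$. Summing the increments of $Y$ shows that this growth is at most $\sigma_e(S)$. The lag is constant outside the episodes. By (9),

$$\lambda_t\le c'+\rho_S(N)<c'+1\quad\text{for all }t.$$

By (8), $y_{\mathsf B,t}\ge d_t-Q-1\ge0$. For $t\le T-Q-1$ we have $d_t\le d_T-Q-1$, so

$$y_{\mathsf B,t}\le d_t+\lambda_t\le d_T-Q+c'.$$

For later $t$, at least $Q$ rises have passed. Then $Y_t\ge Q+\rho_S(N)$, and (8) gives the same upper bound. □

### 4.2. Size of exact formulations

An *exact linear formulation* is a polyhedron, in any number of variables, whose image under an affine map is the set of feasible base-cases of LASCOPF$_k$. Its size is its number of inequalities.

We use three known results. For $f:\{-1,1\}^v\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of non-negative functions, each depending on at most $d$ coordinates.

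**(A)** (Yannakakis, 1991.) Suppose that a polytope is an affine image of a polyhedron with $s$ inequalities. Then every matrix of slacks of valid inequalities at points of the polytope has non-negative rank at most $s+1$.

**(B)** (Kothari, Meka, & Raghavendra, 2022, Theorem 1.7 of the arXiv version, with shift $\eta=1$.) There are constants $c_1,C_1>0$ and functions $\gamma_b:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$ with the following property. If $f\ge0$ has mean one and $b\ge C_1\log v$, then the matrix

$$M(\alpha,\zeta)=f\big(\gamma_b(\alpha_1,\zeta_1),\dots,\gamma_b(\alpha_v,\zeta_v)\big),\qquad\alpha,\zeta\in(\{0,1\}^b)^v,$$

has non-negative rank at least $2^{c_1b(\deg_+(f+1)-8\deg f)}$.

**(C)** (Grigoriev, 2001; Schoenebeck, 2008; in the dual form given by Fact 3.2 of Kothari et al.) There are an integer $r$ and a constant $c_2>0$ such that, for all large $v$, some system of $rv$ parity equations, each on three of $v$ variables, has the following properties. The fraction $I(z)$ of equations satisfied by $z$ never exceeds $3/5$, and $\deg_+(\theta-I)\ge c_2v$ for every $\theta\in[3/5,1)$.

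**Theorem 2.** *There are constants $c_0,C_0>0$ such that, for all sufficiently large $k$ and all $n\ge k^{C_0}$, some single-bus instance of LASCOPF$_k$ with $n$ generators has no exact linear formulation of size less than $n^{c_0k}$. The instance has $T=O(n^6)$ and spread polynomial in $n$, and all but three of its generators may fail.*

**Proof.** Put $v=\lfloor k/r\rfloor$ and $k'=rv$, and take the system in (C). The function $f=6-10I$ is non-negative, has mean one and has degree at most three. Since $f+1=10(7/10-I)$, we have $\deg_+(f+1)\ge c_2v$.

Let $b$ be the largest integer with $k'8^b+r+3\le n$. For $C_0$ large enough, $b\ge C_1\log v$ and $b=\Omega(\log n)$. By (B), the matrix $M$ has non-negative rank $n^{\Omega(k)}$.

We next form the consistency graph of Feige, Goldwasser, Lovász, Safra, & Szegedy (1996), which Göös, Jain, & Watson (2018) use for a similar purpose. A node consists of an equation and an assignment of $b$-bit strings to its three variables. Two nodes are adjacent if their equations differ and their assignments agree on common variables. Add $k-k'$ nodes adjacent to each other and to all these nodes, and then add isolated nodes until there are $n-3$ in total. Each $\alpha\in(\{0,1\}^b)^v$ determines a $k$-clique $S_\alpha$, and every $k$-clique arises in this way.

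Apply Section 4.1 with the nodes as $\mathcal C$, the edges as the sets $E_e$, $\tau_e=1$ and $c=\binom k2$. Then $\Phi(S)$ counts the edges within $S$. Since $k\beta<1$, condition (7) is automatic unless $S$ is a clique. By Lemma 4, an exact formulation of size $s$ yields a formulation of size at most $s+2n$ for

$$\mathcal X=\{x\in[0,\beta]^{\mathcal C}:\ x(S_\alpha)\le\beta\text{ for all }\alpha\}.$$

To obtain it, add the equations $p_1=\iota(x)$ and the bounds on $x$.

For $\zeta\in(\{0,1\}^b)^v$, define a vector $x^\zeta$ as follows. A node with strings $\alpha_i$ receives the value $5\beta/(3k')$ if the values $\gamma_b(\alpha_i,\zeta_i)$ satisfy its equation. All other nodes receive zero. Then

$$\beta-x^\zeta(S_\alpha)=\frac\beta6\,M(\alpha,\zeta)\ge0.$$

Thus $x^\zeta\in\mathcal X$, and a positive multiple of $M$ is a matrix of slacks of $\mathcal X$. By (A), $s+2n+1\ge n^{\Omega(k)}$. Finally, $m\le n^2$ gives the stated bounds on $T$ and the spread. □

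For $k=\lfloor n^{1/C_0}\rfloor$, these instances need exact formulations of size $\exp(n^{\Omega(1)})$. On the same instances, Theorem 1 gives size $\exp(O(\log^4n))$ for every fixed margin.

### 4.3. Running time of exact algorithms

The Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi, 2001) asserts that for every $\theta<1$ there is a clause width $w$ for which $w$-SAT on $v$ variables cannot be decided in time $O(2^{\theta v})$.

**Theorem 3.** *On a single bus, with $k$ and $T$ part of the input, deciding whether LASCOPF$_k$ is feasible is coNP-hard. Under SETH, there are no constants $\theta<1$ and $d$ such that, for every fixed $k$, feasibility can be decided in time $O(n^{\theta k}(nT)^d)$.*

**Proof.** Consider the question whether some $k$-set $S$ has $\Phi(S)\ge\ell$, for an integer $\ell\ge1$. List every set $E_e$ four times and put $c=4(\ell-1)$. If the answer is no, the resulting instance is feasible by Lemma 4(1) with $x=0$. If the answer is yes, it is infeasible by Lemma 4(2). Taking the edges of a graph, $\tau_e=1$ and $\ell=\binom k2$ reduces the clique problem to infeasibility. This proves the first claim.

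For the second claim we split the variables of a formula into groups, as in Pătraşcu & Williams (2010). Take a $w$-SAT formula with $v$ variables and $h$ clauses, and form $k$ groups of at most $\lceil v/k\rceil$ variables. Let $\mathcal C$ consist of the assignments to single groups, so that $n=O(k2^{v/k})$.

For each clause and each satisfying assignment of its variables, introduce a set $E_e$. It contains those elements of the groups met by the clause that agree with the assignment. Let $\tau_e$ be one less than the number of these groups. If $S$ contains one element of each group, these terms add up to the number of clauses satisfied by $S$. For any $k$-set, they add up to at most $W=k2^wh$.

Next, add $W+1$ copies of every pair of elements from different groups, with $\tau_e=1$. A $k$-set that misses a group has $\Phi(S)<(W+1)\binom k2$. Hence the formula is satisfiable if and only if some $k$-set has

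$$\Phi(S)\ge(W+1)\binom k2+h.$$

For fixed $k$ and $w$, the resulting horizon is $T\le n^6v^{O(1)}$, and the instance can be written down in time $n^6v^{O(1)}$. Taking $d\ge1$ without loss of generality, the supposed algorithm would decide $w$-SAT in time $2^{(\theta+7d/k)v}v^{O(1)}$. Any $k>7d/(1-\theta)$, chosen independently of $w$, contradicts SETH. □

## 5. Conclusion

We studied how look-ahead security against generator outages depends on $k$. For exact linear formulations, the number of outage combinations is the right order of complexity up to a constant factor in the exponent, when $k$ is at most a small power of $n$. Under SETH, no algorithm reduces the exponent $k$ by a constant factor. Both bounds hold on one bus with a known demand and a horizon polynomial in $n$.

With a fixed margin, bounded spread and a fixed number of zones, the outage combinations can be removed altogether. The security constraints then have size linear in $n$ and $T$, and they cover all times and orders of outages.

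The constant $\Gamma$ is far too large for the recursion of Section 3.3 to be run as stated, and we report no numerical results. It remains open whether $\Gamma$ can be made polynomial in $U$ for a fixed margin and number of zones. Our approximation result also does not cover line outages or post-contingency AC power flow, and our lower bounds do not cover horizons of constant length.
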